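\documentclass[12pt,a4paper]{article}

\usepackage{amsmath,amssymb}
\usepackage{cite}
\usepackage[margin=2cm,nohead]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\spa}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inte}{int}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Nl}{\mathcal N(L)}
\newcommand{\lng}{\langle}
\newcommand{\rng}{\rangle}
\newcommand{\eps}{\varepsilon}

\newenvironment{proof}{{\noindent\bf Proof.}}{\hfill$\Box$\medskip}

\begin{document}

\title{Lower bounds for the length of isotone projection sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
N\'emeth and Zhang showed that the projection onto any closed convex cylinder $\R^p\times D$, $p\ge1$, is isotone with respect to an extended Lorentz cone. In this paper we limit how far their result can be carried over to bounded sets, for all proper ordering cones at once. Suppose that a convex body in $\R^m$ lies between the unit ball and its dilate by $\rho$, and that the projection onto it is isotone with respect to some proper cone. Then $\rho\ge\sqrt m$. The cube attains this bound, and equality forces the cone to be an orthant. The body is also within a factor $2$ of a polytope with $\rho^{O(\log\rho)}$ facets. Hence, a $q$-dimensional central section within a constant factor of an ellipsoid requires $\rho\ge e^{\Omega(\sqrt q)}$, however large $m$ is. A shadow of this kind with fixed codimension requires $\rho\ge e^{\Omega(q)}$. An example shows that $\rho=e^{O(q^2)}$ suffices, already in codimension one.
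\end{abstract}

\section{Introduction}

Let $K\subset\R^m$ be a nonempty closed convex set, $P_K$ the metric projection onto it and $F:\R^m\to\R^m$ a continuous mapping. The solutions of the variational inequality defined by $K$ and $F$ (a complementarity problem, if $K$ is a cone) are the stationary points of the iteration
\[
z^{n+1}=P_K(z^n-F(z^n)).
\]
If $P_K$ and $I-F$ preserve the order defined by a pointed closed convex cone $L$, and $z^0\le_Lz^1$, then the iterates increase, and they converge as soon as they are bounded. For a given $L$, the condition on $P_K$ is restrictive. The case $K=L$ was studied in \cite{IN}, the coordinatewise order in \cite{NO}, and the general case was reduced to hyperplanes in \cite{NN13}. S.~Z.~N\'emeth and G.~Zhang \cite{NZ} found that free variables remove the restriction: for $p\ge1$ and every nonempty closed convex set $D\subset\R^q$, the projection onto $\R^p\times D$ is isotone with respect to the extended Lorentz cone
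\[
\{(x,u)\in\R^p\times\R^q:x_i\ge\|u\|,\ i=1,\dots,p\}
\]
(see \cite{NN13} for $p=1$, and \cite{NZ2,GNS} for later developments). Their classification also shows that, if $q>1$, every isotone projection set of this cone with nonempty interior contains a line. They close their paper by asking for all pairs $(K,L)$ with $P_K$ isotone with respect to $L$.

We ask whether a better choice of $L$ would allow the free variables to be replaced by bounded ones, and how large their range would have to be. The closest earlier work is \cite{NN16}. It shows that no proper cone $L$ works if $K$ is a smooth, strictly convex, self-dual cone of dimension at least $3$, or a simplicial cone with three pairwise obtuse generators. These obstructions concern particular cones. We know of no earlier lower bound on the size of $K$ which is valid for all $L$. For the weaker requirement that the norm of the projection be isotone, the cost of changing the scalar product was recently studied in \cite{N26}.

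Let $B$ be the unit ball of $\R^m$, $m\ge2$. Suppose that $B\subset K\subset\rho B$ and that $P_K$ is isotone with respect to some proper cone $L$. We prove the following, where $c,C>0$ are absolute constants.
\begin{enumerate}
\item $\rho\ge\sqrt m$. This is sharp, and equality is possible only if $L$ is an orthant (Theorem \ref{tsharp}).
\item If the orthogonal image (the \emph{shadow}) of $K$ in a subspace of dimension $q$ and codimension $p$ is within a factor $\lambda$ of an ellipsoid centred at the origin, then
$2\lambda^2\log(2\lambda\rho\sqrt m)\ge\lfloor(q-1)/(p+1)\rfloor$ (Theorem \ref{tshadow}). For $\rho\le m$ and $1\le p\le m/8$, this determines the least possible $\lambda$ up to a factor $O(\log m)$.
\item $K$ is within a factor $2$ of a polytope with at most $\rho^{C\log\rho}$ facets (Theorem \ref{tfacets}). Consequently, if a $q$-dimensional central section of $K$ is within a factor $\lambda$ of an ellipsoid centred at the origin, then $\rho\ge e^{c\sqrt q/\lambda}$, for any number of additional variables (Corollary \ref{csection}).
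\end{enumerate}
Thus, the passage from $D$ to $\R^p\times D$ in \cite{NZ} has no bounded counterpart of polynomial length, even if $D$ is a ball, a constant factor of error is allowed, and both $p$ and $L$ can be chosen freely.

The paper is organized in this way. Section 2 fixes the notation and recalls the reduction to hyperplanes. In Section 3 we attach to each proper cone a vector which stays away from every proper subspace spanned by normals of isotone hyperplanes, and we deduce the first result. Sections 4 and 5 prove the other two by approximating this vector with at most $m-1$ normals. Section 4 also gives an exponential lower bound for the condition number of a change of variables which makes the projection onto an approximate Lorentz cone isotone. In Section 6 we show that a sufficiently long truncated circular cylinder is close to a polytope with isotone projection. The Appendix proves a combinatorial lemma used in Section 5.

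\section{Preliminaries}

Throughout, $m\ge2$, and $\R^m$ carries the canonical scalar product $\lng\cdot,\cdot\rng$, with norm $\|\cdot\|$ and closed unit ball $B=B^m$. The letters $c$ and $C$ denote positive absolute constants, which may differ from one occurrence to the next. Ellipsoids are centred at the origin and have full dimension in the subspace considered. The \emph{polar} of $S\subset\R^m$ is $S^\circ=\{x:\lng a,x\rng\le1,\ \forall a\in S\}$.

A closed convex cone $L\subset\R^m$ is \emph{proper} if it has nonempty interior and $L\cap(-L)=\{0\}$. Its \emph{dual} $L^*=\{y:\lng x,y\rng\ge0,\ \forall x\in L\}$ is then proper too. Write $x\le_Ly$ for $y-x\in L$. A nonempty closed convex set $K$ is an \emph{$L$-isotone projection set} if $x\le_Ly$ implies $P_Kx\le_LP_Ky$. By an \emph{isotone body} we mean a compact convex set with nonempty interior which is an $L$-isotone projection set for at least one proper cone $L$. Some assumption on $L$ is needed here, since every mapping is isotone for $L=\{0\}$.

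For $a\ne0$, let $Q_a=I-aa^\top/\|a\|^2$ be the projection onto the hyperplane $a^\perp$, and put
\[
\Nl=\{a\in\R^m\setminus\{0\}:Q_aL\subset L\}.
\]
An affine hyperplane is an $L$-isotone projection set exactly when its normal belongs to $\Nl$. The set $\Nl\cup\{0\}$ is closed and invariant under multiplication by real numbers.

The next result is due to A.~B.~N\'emeth and S.~Z.~N\'emeth (Theorems 1 and 2 and Lemmas 5 and 6 in the arXiv version of \cite{NN13}).

\begin{theorem}\label{tnn}
Let $L$ be a proper cone.
\begin{enumerate}
\item The family of $L$-isotone projection sets is closed under translations, multiplication by real numbers and nonempty intersections.
\item A closed convex set with nonempty interior is an $L$-isotone projection set if and only if it is an intersection of closed halfspaces with normals in $\Nl$.
\end{enumerate}
\end{theorem}

\begin{lemma}\label{lpolar}
Let $L$ be a proper cone and $K$ an $L$-isotone projection set with $B\subset K\subset\rho B$. Then, there is a compact set $S\subset\Nl$ such that $K=S^\circ$ and $\rho^{-1}B\subset K^\circ=\conv S\subset B$.
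\end{lemma}

\begin{proof}
The inclusions follow by polarity. By Theorem \ref{tnn}, $K=S_0^\circ$ for some $S_0\subset\Nl\cap B$. Hence, $K^\circ=\conv(\overline{S_0}\cup\{0\})$. The extreme points of $K^\circ$ have norm at least $1/\rho$, so they belong to $\overline{S_0}$. Let $S$ be the closure of the set of these points.
\end{proof}

\section{The axis of an ordering cone}

The characteristic function of a proper cone $L$ is
\[
\varphi(x)=\int_{L^*}e^{-\lng x,y\rng}\,dy,\qquad x\in\inte L.
\]
It is smooth and homogeneous of degree $-m$, and it tends to infinity at the boundary of $L$ (see Section I.3 of \cite{FK}). The vector $d$ below is the classical fixed point of Vinberg's mapping $-\nabla\log\varphi$. The inequality comes from applying the usual transformation rule for $\varphi$ to maps which send $L$ into itself, rather than onto itself.

\begin{proposition}\label{paxis}
For every proper cone $L\subset\R^m$ there is a vector $d\in\inte L$ with $\|d\|^2=m$ such that:
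\begin{enumerate}
\item $\lng d,Td\rng\ge\tr T$, for every linear mapping $T$ with $TL\subset L$.
\item $\dist(d,V)^2\ge m-\dim V$, for every subspace $V$ spanned by elements of $\Nl$. In particular,
\begin{equation}\label{eavoid}
\|d-z\|\ge1,\quad\textrm{if $z$ is a linear combination of at most $m-1$ elements of $\Nl$.}
\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
By the Cauchy-Schwarz inequality, $\varphi(x)\ge\|x\|^{-m}\int_{L^*}e^{-\|y\|}dy$. Hence, the function $\log\varphi(x)+\|x\|^2/2$ tends to infinity both at the boundary of $L$ and as $\|x\|\to\infty$. Let $d\in\inte L$ be a point where it is minimal. Then, $\nabla\log\varphi(d)=-d$, and Euler's identity gives $\|d\|^2=m$.
\begin{enumerate}
\item For small $t>0$, the mapping $G=I+tT$ has positive determinant and $Gd\in\inte L$. Since $GL\subset L$, we have $G^\top L^*\subset L^*$. Thus,
\[
\det G\cdot\varphi(Gd)=\int_{G^\top L^*}e^{-\lng d,y\rng}\,dy\le\varphi(d),
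\]
with equality at $t=0$. Taking logarithms and differentiating from the right at $t=0$, we get $\tr T-\lng d,Td\rng\le0$.
\item We may assume that $V=\spa\{a^1,\dots,a^k\}$, with $k\ge1$ and $a^i\in\Nl$. The mapping $(Q_{a^1}+\dots+Q_{a^k})/k$ sends $L$ into itself. It is symmetric, its eigenvalues are in $[0,1]$, and its fixed points form $V^\perp$. Hence, its powers converge to $P_{V^\perp}$, and $P_{V^\perp}L\subset L$. Apply item 1 to $T=P_{V^\perp}$.
\end{enumerate}
\end{proof}

We call $d$ the \emph{axis} of $L$. It plays, approximately, the role which the free direction plays for the extended Lorentz cone.

\begin{theorem}\label{tsharp}
Let $L\subset\R^m$ be a proper cone with axis $d$, and $K$ an $L$-isotone projection set which contains a ball $z+rB$, $r>0$.
\begin{enumerate}
\item The points $z\pm rd$ belong to $K$. Hence, the diameter of $K$ is at least $2r\sqrt m$.
\item If the diameter equals $2r\sqrt m$, then $L$ is generated by an orthonormal basis.
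\item Equality holds for $L=\R^m_+$ and $K=[-r,r]^m$.
\end{enumerate}
\end{theorem}

\begin{proof}
By Theorem \ref{tnn}, we may assume that $z=0$ and $r=1$. Let $A$ be the compact symmetric set of unit vectors in $\Nl$. Since $B\subset K$, item 2 of Theorem \ref{tnn} gives $A^\circ\subset K$.
\begin{enumerate}
\item For $a\in A$, item 2 of Proposition \ref{paxis} gives $m-\lng a,d\rng^2\ge m-1$. Thus, $\pm d\in A^\circ$.
\item The symmetric set $A^\circ$ is now contained in $\sqrt mB$. Therefore, $d/m\in A^{\circ\circ}=\conv A$. This point lies in the hyperplane $\{a:\lng a,d\rng=1\}$, which supports $\conv A$ by item 1. Carath\'eodory's theorem in this hyperplane yields
\[
d=\sum_{i=1}^k\mu_ia^i,\qquad k\le m,\quad\mu_i>0,\quad\sum_{i=1}^k\mu_i=m,\quad a^i\in A,\quad\lng a^i,d\rng=1.
\]
Let $\gamma_{ij}=\lng a^i,a^j\rng$. For $T=Q_{a^i}Q_{a^j}$ we have $\lng d,Td\rng=m-2+\gamma_{ij}$ and $\tr T=m-2+\gamma_{ij}^2$. Hence, $\gamma_{ij}\ge0$ by Proposition \ref{paxis}, and
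\[
1=\lng a^i,d\rng=\mu_i+\sum_{j\ne i}\mu_j\gamma_{ij}\ge\mu_i.
\]
It follows that $k=m$, all $\mu_i$ equal $1$, and the $a^i$ are orthonormal. The projection onto $\R a^i$ is the product of the $Q_{a^j}$ with $j\ne i$, so $\lng a^i,x\rng a^i\in L$ for each $x\in L$. The choice $x=d$ gives $a^i\in L$. Since $L$ is pointed, $\lng a^i,x\rng\ge0$ for each $x\in L$. Thus, the $a^i$ generate $L$.
\item The projection onto the cube applies a nondecreasing function to each coordinate.
\end{enumerate}
\end{proof}

\section{Shadows of isotone bodies}

We now combine \eqref{eavoid} with the standard greedy approximation of a vector in a Euclidean space. A round shadow makes this approximation converge quickly.

\begin{theorem}\label{tshadow}
Let $p\ge0$, $q\ge1$, $m=p+q$ and $n=\lfloor(q-1)/(p+1)\rfloor$. Let $K\subset\R^p\times\R^q$ be an isotone body with $B\subset K\subset\rho B$, and $D$ its orthogonal image in $Y=\{0\}\times\R^q$. If $E\subset D\subset\lambda E$, for an ellipsoid $E\subset Y$ and some $\lambda>1$, then
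\[
2\lambda\rho\sqrt m\ \ge\ (1-\lambda^{-2})^{-n/2}\ \ge\ e^{n/(2\lambda^2)}.
\]
\end{theorem}

\begin{proof}
Choose a proper cone for which $P_K$ is isotone. Let $d$ be its axis, $S$ the set given by Lemma \ref{lpolar} and $M=\rho\sqrt m$, so that $\pm d\in MK^\circ$. The polar of $D$ within $Y$ is $W=K^\circ\cap Y$. Let $E'$ be the polar of $E$ within $Y$, and let $(\cdot,\cdot)$ and $|\cdot|$ be the scalar product and the norm on $Y$ with unit ball $E'$. Then, $\lambda^{-1}E'\subset W\subset E'$. Since $W\subset B$, we also have $\|y\|\le\lambda|y|$ on $Y$.

Each extreme point $w$ of $W$ is a convex combination of at most $p+1$ points of $S$. Indeed, $w$ lies in the relative interior of a simplex with vertices in $S$. If this simplex had dimension greater than $p$, then its intersection with $Y$ would contain a segment with midpoint $w$.

First, we move $d$ into $Y$. If $p=0$, let $z=0$. Otherwise, let $\Pi$ be the projection onto $\R^p$. The vector $-\Pi d$ is a boundary point of $\Pi K^\circ=\conv\Pi S$ multiplied by a number in $[0,M]$. Such a boundary point is a convex combination of at most $p$ points of $\Pi S$. Hence, $-\Pi d=\Pi z$, where $z\in MK^\circ$ is a linear combination of at most $p$ points of $S$. In both cases $y^0=d+z\in2MW$, so $|y^0|\le2M$.

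Next, suppose that $y^j\in Y$ has been defined. Let $w$ be an extreme point of $W$ which maximizes $(y^j,w)$. Then, $(y^j,w)\ge|y^j|/\lambda$ and $|w|\le1$. Thus, $y^{j+1}=y^j-\lambda^{-1}|y^j|w$ satisfies
\[
|y^{j+1}|^2\le(1-2\lambda^{-2}+\lambda^{-2})|y^j|^2=(1-\lambda^{-2})|y^j|^2.
\]
The vector $d-y^n$ is a linear combination of at most $p+n(p+1)\le m-1$ points of $S$. By \eqref{eavoid},
\[
1\le\|y^n\|\le\lambda|y^n|\le2\lambda M(1-\lambda^{-2})^{n/2}.
\]
The second inequality of the theorem follows from $1-t\le e^{-t}$.
\end{proof}

\begin{remark}\label{rgg}
Suppose that $1\le p\le m/8$ and $\rho\le m$. Then, $n\ge m/(4p)$, and Theorem \ref{tshadow} gives
\[
\lambda^2\ge\frac{cm}{p\log m}
\]
(we may assume that $\lambda\le m$, since otherwise this is trivial). On the other hand, by the theorem of Kashin, Garnaev and Gluskin \cite{GG}, there is a subspace $Y\subset\R^m$ of codimension $p$ on which
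\[
m^{-1/2}\|y\|_1\le\|y\|\le C\sqrt{\log(em/p)/p}\ \|y\|_1.
\]
The polar of the shadow of $[-1,1]^m$ in $Y$ is $\{y\in Y:\|y\|_1\le1\}$. Thus, the cube, which has $\rho=\sqrt m$, achieves $\lambda^2\le C(m/p)\log(em/p)$. In this range our bound for $\lambda$ is therefore optimal up to a factor $O(\log m)$.
\end{remark}

Theorem \ref{tshadow} also applies to complementarity problems without free variables. Finding an invertible $T$ for which $TK$ has an isotone projection amounts to making the projection onto $K$ isotone in the scalar product $\lng Tx,Ty\rng$.

\begin{corollary}\label{ccone}
Let $q\ge1$, $\lambda\ge1$ and let $K\subset\R\times\R^q$ be a closed convex cone such that
\[
\{(x,u):x\ge\lambda\|u\|\}\subset K\subset\{(x,u):x\ge\|u\|\}.
\]
If $T$ is an invertible linear mapping and $TK$ is an $L$-isotone projection set for some proper cone $L$, then
\[
\|T\|\,\|T^{-1}\|\ge\frac{(1+\lambda^{-2})^{q/2}}{2(1+\lambda^2)\sqrt{q+1}}.
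\]
\end{corollary}

\begin{proof}
We may assume that $\|T^{-1}\|=1$. Put $v=(1,0)$, $\mu=\sqrt{1+\lambda^2}$ and $K'=(K-v)\cap(v-K)$. The set $K'$ contains $\{|x|+\lambda\|u\|\le1\}$ and is contained in $\{|x|+\|u\|\le1\}$. Hence,
\[
B\subset TB\subset\mu TK'\subset\mu TB\subset\mu\|T\|B.
\]
By Theorem \ref{tnn}, $\mu TK'$ is an isotone body. Apply Theorem \ref{tshadow} in dimension $q+1$, with $p=0$ and $E=TB$, and note that $(1-\mu^{-2})^{-1}=1+\lambda^{-2}$.
\end{proof}

\section{Polyhedral approximation and sections}

The base of a cylinder is both a shadow and a section of it. Remark \ref{rgg} shows that round shadows become cheap when there are many additional variables. We will see that round sections do not. The following lemma is proved in the Appendix.

\begin{lemma}\label{lshatter}
Let $0<t\le1$ and $\eta=t/(256m^2)$. Let $X\subset[-1,1]^m$ be a nonempty finite set, any two distinct points of which differ by more than $t$ in some coordinate. Then, there are a set $J\subset\{1,\dots,m\}$ and numbers $h_i\in\R$, $g_i\in[\eta,1]$, $i\in J$, such that:
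\begin{enumerate}
\item $\#X\le(2000m^3/t)^{5\#J}$.
\item For every $\sigma\in\{-1,1\}^J$ there is a point $a^\sigma\in X$ with $g_i\le\sigma_i(a^\sigma_i-h_i)\le24g_i$, for all $i\in J$.
\end{enumerate}
\end{lemma}

\begin{theorem}\label{tfacets}
Let $K\subset\R^m$ be an isotone body with $B\subset K\subset\rho B$. Let $0<\eps\le1$, and let $\alpha\in[1,\rho]$ be such that $-K\subset\alpha K$ (the choice $\alpha=\rho$ is always possible). Then, there is a polytope $K'$ with $K\subset K'\subset(1+\eps)K$ and with at most
\[
\exp\left(C\log\frac{\alpha m}{\eps}\,\log\frac\rho\eps\right)
\]
facets. In particular, $\exp(C\log^2(\rho/\eps))$ facets always suffice.
\end{theorem}

\begin{proof}
Let $d$ and $S$ be as in the proof of Theorem \ref{tshadow}. Choose $s^1,\dots,s^m\in S$ whose determinant has the largest absolute value. In this proof, $y_1,\dots,y_m$ denote the coordinates of a vector $y$ in the basis $s^1,\dots,s^m$. By Cramer's rule, $|a_i|\le1$ for $a\in S$. Since $d\in\rho\sqrt m\,\conv S$, it follows that $|d_i|\le\rho\sqrt m$.

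Put $t=\eps/(2\alpha m)$. Let $X$ be a maximal subset of $S$ in which any two distinct points differ by more than $t$ in some coordinate, and let $K'=X^\circ$. Clearly, $X$ is finite and $K\subset K'$. Let $x\in K'$ and $\tau=\max_{a\in S}\lng a,x\rng$. Then, $x\in\tau K$ and $-x\in\alpha\tau K$, so $|\lng s^i,x\rng|\le\alpha\tau$. Each point of $S$ is within $t$ of some point of $X$ in all coordinates. Hence,
\[
\tau\le1+mt\alpha\tau=1+\eps\tau/2,
\]
which gives $\tau\le1+\eps$. Thus, $K'\subset(1+\eps)K$.

It remains to estimate $\#X$. Let $\eta$, $J$, $g_i$ and $a^\sigma$ be given by Lemma \ref{lshatter}, and put $k=\#J$. We will show that
\begin{equation}\label{ek}
k\le C\log(\rho/\eps).
\end{equation}
We may assume that $k\ge1$. Consider the seminorm $\|y\|_J=\max_{i\in J}|y_i|/g_i$. For a given $y$, choose $\sigma$ with $\sigma_iy_i\ge0$ for all $i\in J$, and let
\[
b=\frac{a^\sigma-a^{-\sigma}}2,\qquad y'=y-\frac{\|y\|_J}{25}\,b.
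\]
For $i\in J$ we have $0\le\sigma_iy_i\le\|y\|_Jg_i$ and $g_i\le\sigma_ib_i\le24g_i$. Therefore, $\|y'\|_J\le(24/25)\|y\|_J$.

Starting from $d$, apply this step $n=\lfloor(k-1)/2\rfloor$ times and call the result $y$. The vector $\sum_{i\in J}y_is^i$ differs from $d$ by a linear combination of at most $2n$ points of $X$ and of the $m-k$ vectors $s^i$, $i\notin J$. Since $2n+m-k\le m-1$, relation \eqref{eavoid} applies. Using $\|s^i\|\le1$ and $\eta\le g_i\le1$, we obtain
\[
1\le\Big\|\sum_{i\in J}y_is^i\Big\|\le m\|y\|_J\le m\left(\frac{24}{25}\right)^n\frac{\rho\sqrt m}{\eta}
=\left(\frac{24}{25}\right)^n\frac{512\,\alpha\rho\,m^{9/2}}{\eps}.
\]
By Theorem \ref{tsharp}, $2\le m\le\rho^2$. Hence, $(25/24)^n\le512\rho^{11}/\eps$, which proves \eqref{ek}. Item 1 of Lemma \ref{lshatter} now gives the stated bound. The last assertion follows from $\alpha m\le\rho^3$.
\end{proof}

\begin{corollary}\label{csection}
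Let $K\subset\R^m$ be an isotone body with $B\subset K\subset\rho B$. Suppose that $E\subset K\cap Y\subset\lambda E$, where $Y$ is a $q$-dimensional linear subspace and $E\subset Y$ is an ellipsoid. Then,
\[
\rho\ge\exp\left(\frac{cq}{\lambda^2\log m}\right)\qquad\textrm{and}\qquad\rho\ge\exp\left(\frac{c\sqrt q}{\lambda}\right).
\]
\end{corollary}

\begin{proof}
By Theorem \ref{tnn}, $K\cap(-K)$ satisfies the same hypotheses. Apply Theorem \ref{tfacets} to it, with $\alpha=\eps=1$. We obtain a polytope $K'\cap Y$ which lies between $E$ and $2\lambda E$ and has $N\le\exp(C\log m\log\rho)$ facets. Identify $E$ with $B^q$ by a linear mapping. The spherical caps $\{\theta:\lng v,\theta\rng\ge1/(2\lambda)\}$, where $v$ runs through the unit outer normals of the facets, then cover the unit sphere. Each cap has normalized measure at most $e^{-q/(8\lambda^2)}$ (Lemma 2.2 of \cite{Ball}). Hence, $q/(8\lambda^2)\le\log N\le C\log m\log\rho$. This is the first inequality. The second follows from it and $\log m\le2\log\rho$.
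\end{proof}

\begin{remark}\label{rcube}
$\,$
\begin{enumerate}
\item Let $v^1,\dots,v^m$ be a $1/2$-net of the unit sphere of $\R^q$, with $m\le5^q$. The section of $[-1,1]^m$ by the range of $u\mapsto(\lng v^i,u\rng)_{i=1}^m$ is within a factor $2$ of an ellipsoid. Thus, for $\lambda=2$, the infimum of $\rho$ in Corollary \ref{csection}, over all dimensions and all proper cones, lies between $e^{c\sqrt q}$ and $5^{q/2}$.
\item Theorem \ref{tfacets} resembles the bounds for the number of columns of a matrix with bounded circuit imbalance \cite{DEPRS}. There all minimal linear dependences are controlled, whereas \eqref{eavoid} concerns the single vector $d$. Indeed, $\Nl$ may contain infinitely many directions, as it does for $L=\R^m_+$.
\end{enumerate}
\end{remark}

\section{An example}

We now show that a circular cylinder can be truncated, up to a small error, if it is kept long enough. The construction is a conical counterpart of the boundedness of successive projections onto finitely many affine hyperplanes \cite{ADW,Mesh}. The first lemma is Meany's inequality \cite{Meany}. We include a proof because we need to allow repeated factors.

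\begin{lemma}\label{lmeany}
Let $a^1,\dots,a^k$ be linearly independent unit vectors with span $V$ and Gram determinant $\Gamma$. If $T$ is a product of the $Q_{a^i}$ in which each of them occurs at least once, then $\|Tz\|^2\le(1-\Gamma)\|z\|^2$, for all $z\in V$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=1$ being clear. Regard all mappings as acting on $V$. Write $T=T''Q_aT'$, where $a$ is one of the vectors and $T'$ involves all the other vectors, but not $a$. Then, $\|T\|\le\|Q_aT'\|=\|T'^\top Q_a\|$. Let $V'$ and $\Gamma'$ be the span and the Gram determinant of the other vectors, and $w\in V$ a unit normal of $V'$. We have $\Gamma=\Gamma'\lng a,w\rng^2$.

Let $y\in V\cap a^\perp$ be a unit vector and write $y=y'+\lng y,w\rng w$, with $y'\in V'$. Bessel's inequality gives $\|y'\|^2=1-\lng y,w\rng^2\ge\lng a,w\rng^2$. The mapping $T'^\top$ fixes $w$ and satisfies the induction hypothesis on $V'$. Hence, $\|T'^\top y\|^2\le1-\Gamma'\|y'\|^2\le1-\Gamma$.
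\end{proof}

\begin{proposition}\label{pstretch}
Let $N\ge q\ge1$, and let $(b_i,u^i)\in[-1,1]\times\R^q$, $i=1,\dots,N$, have norm at most $2$. Suppose that any $q$ of the $u^i$ have a determinant of absolute value at least $\Delta>0$, and put $\gamma=4^{-q}\Delta^2$. If $\ell\ge8q\gamma^{-3/2}$, then there is a proper cone $L\subset\R\times\R^q$ such that all vectors $a^i=(b_i/\ell,u^i)$ belong to $\Nl$.
\end{proposition}

\begin{proof}
By Hadamard's inequality, $\gamma\le1$. Put $\beta=\gamma/8$ and $v=(1,0)$, and let $\Lambda=\{(x,u):x\ge\|u\|\}$. Let $J$ be a set of $q$ indices and $U$ the matrix with rows $u^i$, $i\in J$. The columns of $U^{-1}$ have norm at most $2^{q-1}/\Delta\le\gamma^{-1/2}$. The vector
\[
w=\left(1,-\ell^{-1}U^{-1}(b_i)_{i\in J}\right)
\]
spans the orthogonal complement of the $a^i$, $i\in J$. Its angle with $v$ is at most $q\gamma^{-1/2}/\ell\le\beta$. By the Cauchy-Binet formula, the Gram determinant of the vectors $a^i/\|a^i\|$, $i\in J$, is at least $\gamma$.

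Let $T$ be a product of mappings $Q_{a^i}$ with $i\in J$, and let $0\ne z\in\Lambda$. The angle between $z$ and $w$ is at most $\pi/4+\beta<\pi/2$. The mapping $T$ fixes $w$, leaves $w^\perp$ invariant and has norm at most $1$, so it does not increase this angle. Thus,
\begin{equation}\label{eangle}
\textrm{the angle between $Tz$ and $v$ is at most }\pi/4+2\beta\le\pi/4+1/4.
\end{equation}
Suppose in addition that each index of $J$ occurs in $T$. By Lemma \ref{lmeany}, the tangent of the angle between $Tz$ and $w$ is at most $\sqrt{1-\gamma}\tan(\pi/4+\beta)$. This is at most $\tan(\pi/4-\beta)$, because
\[
\sqrt{1-\gamma}\le1-4\beta\le(1-2\beta)^2\le\tan^2(\pi/4-\beta),
\]
where the last step uses the convexity of the tangent on $[0,\pi/2)$. Hence, in this case $T\Lambda\subset\Lambda$.

Any finite product $T$ of the mappings $Q_{a^1},\dots,Q_{a^N}$ can be cut, starting from the right, into blocks with exactly $q$ distinct indices and a final block with fewer. The former blocks send $\Lambda$ into itself, so \eqref{eangle} holds for every such $T$. Let $L$ be the closed convex cone generated by $\Lambda$ and all the sets $T\Lambda$. It is invariant under each $Q_{a^i}$, it has nonempty interior, and it is pointed by \eqref{eangle}.
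\end{proof}

\begin{theorem}\label{tcyl}
Let $q\ge3$, $0<\eps\le1/4$, $\ell\ge1$ and $Z_\ell=[-\ell,\ell]\times B^q$. Consider the following assertions:
\begin{enumerate}
\item[(i)] $\ell\ge\eps^{-Cq^2}$.
\item[(ii)] There is an isotone body $K$ such that $Z_\ell\subset K\subset(1+\eps)Z_\ell$.
\item[(iii)] $\ell\ge(2\eps)^{-(q-2)/4}/(5\sqrt{q+1})$.
\end{enumerate}
Then, for a suitable absolute constant $C$, (i)$\implies$(ii)$\implies$(iii).
\end{theorem}

\begin{proof}
(i)$\implies$(ii): Put $\theta=\eps/12$. We have $B/2\subset Z_1^\circ\subset B$, so $Z_1^\circ$ contains a $\theta$-net $(b_i,v^i)$, $i=1,\dots,N$, with $N\le(3/\theta)^{q+1}$. We move this net into general position by Erd\H os's device of a moment curve modulo a prime (see \cite{Roth}). Let $r$ be a prime with $N<r\le2N$ and put $\tau=\theta/(r\sqrt q)$. Choose $z^i\in\Z^q$ such that
\[
z^i\equiv(1,i,\dots,i^{q-1})\pmod r,\qquad\|\tau z^i-v^i\|\le\theta,
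\]
and let $u^i=\tau z^i$. Modulo $r$, the determinant of any $q$ of the $z^i$ is a nonzero Vandermonde determinant. Hence, any $q$ of the $u^i$ have a determinant of absolute value at least $\Delta=\tau^q$.

The convex hull $W$ of the points $(b_i,u^i)$ is within Hausdorff distance $2\theta$ of $Z_1^\circ$. Comparing support functions, we get $(1-4\theta)Z_1^\circ\subset W\subset(1+4\theta)Z_1^\circ$. In particular, $N>q$. Since $(1+4\theta)/(1-4\theta)\le1+\eps$, the polytope $(1+4\theta)W^\circ$ lies between $Z_1$ and $(1+\eps)Z_1$. Therefore,
\[
K=\{(x,u):b_ix/\ell+\lng u^i,u\rng\le1+4\theta,\ i=1,\dots,N\}
\]
lies between $Z_\ell$ and $(1+\eps)Z_\ell$. By Proposition \ref{pstretch} and Theorem \ref{tnn}, $K$ is an isotone body whenever $\ell\ge8q(2/\tau)^{3q}$. Since $1/\tau\le2\sqrt q\,(36/\eps)^{q+2}$, this inequality follows from (i) if $C$ is large enough.

\medskip\noindent
(ii)$\implies$(iii): Apply Theorem \ref{tshadow} with $p=1$, $\lambda=1+\eps$ and $\rho=\sqrt2(1+\eps)\ell$. Here $n\ge(q-2)/2$, $1-\lambda^{-2}\le2\eps<1$ and $2\lambda\rho\le5\ell$.
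\end{proof}

\begin{remark}
The hypotheses of Corollary \ref{ccone} can be met for every $\lambda>1$. Choose $u^1,\dots,u^N\in\R^q$, any $q$ of them linearly independent, whose convex hull lies between $B^q$ and $\lambda B^q$. Let $K=\{(x,u):x\ge\lng u^i,u\rng,\ i=1,\dots,N\}$. Proposition \ref{pstretch}, applied to the vectors $(-1,u^i)/\lambda$, shows that $T(x,u)=(\ell x,u)$ works for all large $\ell$.
\end{remark}

\section*{Conclusions}

We have shown that the free variables in the theorem of N\'emeth and Zhang cannot in general be traded for variables of moderate range, whichever proper cone defines the order. The cube has the smallest ratio of diameter to inradius among all isotone bodies. Isotone bodies for which this ratio is polynomial in the dimension are within a constant factor of polytopes with quasi-polynomially many facets.

Theorem \ref{tsharp} is exact, but two gaps remain. For fixed $\eps$, Theorem \ref{tcyl} only places the least length of the truncated cylinder between $e^{\Omega(q)}$ and $e^{O(q^2)}$. Also, we do not know whether the number of facets in Theorem \ref{tfacets} can be made polynomial in $\rho/\eps$. If it can, then the cube of Remark \ref{rcube} gives the correct order $e^{\Theta(q)}$ for round sections.

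\section*{Appendix: How many coordinates does a separated set shatter?}

We prove Lemma \ref{lshatter}. The method of splitting a separated set along a coordinate and counting the shattered patterns is taken from \cite{ABCH} and, with a power of the cardinality, from \cite{MV}. The results of those papers bound $\sigma_i(a_i-h_i)$ only from below. We need a comparable bound from above, and for this reason we split the set into several parts, at different scales.

Call $(i,h,g)$ a \emph{mark} if $1\le i\le m$, $g\in[\eta,1]$ is an integer power of $2$, and $h\in g\Z\cap[-1,1]$. There are at most $m\sum_g3/g\le6m/\eta=1536m^3/t$ marks. A \emph{pattern} is a set of marks, possibly empty, with distinct indices $i$. A nonempty set \emph{shatters} a pattern if item 2 of Lemma \ref{lshatter} holds for this set and these marks. Let $\nu(X)$ be the number of patterns shattered by $X$. If the largest of them has $k$ marks, then $\nu(X)\le(1+1536m^3/t)^k$. Hence, it is enough to prove that
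\begin{equation}\label{ecount}
\nu(X)\ge(\#X)^{1/5}.
\end{equation}
We use induction on $\#X$. A single point shatters the empty pattern, so suppose that $\#X\ge2$.

\medskip\noindent
\emph{Choice of a coordinate and a scale.} There is an index $i$ such that, for every closed interval of length $t$, a proportion of at least $1/(2m)$ of the points of $X$ have their $i$-th coordinate outside it. Otherwise more than half of the points, hence at least two, would lie in a cube of side $t$. Fix such an $i$. By the \emph{mass} of a subset of $\R$ we mean the proportion of points of $X$ whose $i$-th coordinate lies in it.

For $j\ge0$, let $\delta_j$ be the least mass of the complement of a closed interval of length $2\cdot4^{-j}$. Then, $0=\delta_0\le\delta_1\le\dots\le1$. If $j_0$ is the least index with $2\cdot4^{-j_0}\le t$, then $4^{-j_0}>t/8$ and $\delta_{j_0}\ge1/(2m)$. Let $j$ be the least index such that
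\[
\delta_j\ge1/(2m)\qquad\textrm{and}\qquad\delta_{j+1}\le2\delta_j.
\]
From $j_0$ on, the sequence more than doubles at each step until such an index is reached. So $j$ exists, $j\ge1$ and $2^{j-j_0}\le2m$. Thus, $s=4^{-j}$ satisfies $s>t/(32m^2)=8\eta$.

By the minimality of $j$, either $\delta_{j-1}<1/(2m)$ or $\delta_{j-1}<\delta_j/2$. In both cases some interval of length $8s$ has mass at least $1/2$, and so one of its sixteen equal parts has mass at least $1/32$. Hence, $\theta=1-\delta_{j+1}$ belongs to $[1/32,1)$.

\medskip\noindent
\emph{Splitting the set.} Let $I_0=[x_0-s/4,x_0+s/4]$ be an interval of mass $\theta$. The complement of $[x_0-s,x_0+s]$ has mass at least $\delta_j\ge(1-\theta)/2$, and it is the union of the intervals $x_0\pm(2^ls,2^{l+1}s]$, $l\ge0$. Keep either those with $l$ even or those with $l$ odd, whichever have the larger total mass, and discard those of mass zero. Denote the remaining intervals by $I_1,\dots,I_n$. Their total mass is at least $(1-\theta)/4>0$. The sets $X_k=\{a\in X:a_i\in I_k\}$, $k=0,\dots,n$, are therefore nonempty proper subsets of $X$, and
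\begin{equation}\label{econc}
\sum_{k=0}^n(\#X_k)^{1/5}\ge\left(\theta^{1/5}+\Big(\frac{1-\theta}4\Big)^{1/5}\right)(\#X)^{1/5}\ge(\#X)^{1/5}.
\end{equation}
The last inequality holds because the factor in parentheses is concave in $\theta$ and is at least $1$ at $\theta=1/32$ and at $\theta=1$.

Any two of the intervals $I_0,\dots,I_n$ are separated by a gap of some length $G\ge3s/4$, and their union has diameter at most $4G$. Indeed, the ratio of the diameter to the gap is at most $3$ if one of the intervals is $I_0$, it is $2$ if they lie on opposite sides of $I_0$, and it is at most $4$ if they lie on the same side. The gap lies in $[-1,1]$, since both intervals have positive mass. Let $g$ be the power of $2$ in $(G/6,G/3]$, and $h$ a multiple of $g$ in the closed middle third of the gap. Then, $\eta<s/8<g\le1$, so $(i,h,g)$ is a mark. The two intervals lie on opposite sides of $h$, and all their points are at a distance between $g$ and $24g$ from $h$. We say that this mark \emph{separates} the two intervals.

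\medskip\noindent
\emph{Counting the patterns.} Fix a pattern $\Sigma$ without a mark of index $i$. Consider the group consisting of $\Sigma$ and its extensions by one mark of index $i$. These groups partition the set of all patterns. Suppose that exactly $r$ of the sets $X_k$ shatter $\Sigma$. If $r=0$, then the group contributes nothing to $\sum_k\nu(X_k)$.

Let $r\ge1$. If $X_k$ shatters $\Sigma\cup\{(i,h,g)\}$, then $X_k$ is one of these $r$ sets and $h\in I_k$. In particular, no extension is shattered by two of the sets. Hence, the group contributes $r+r'$ to $\sum_k\nu(X_k)$, where $r'$ is the number of extensions shattered by some $X_k$. The set $X$ shatters $\Sigma$ and these $r'$ extensions. Now order the $r$ corresponding intervals from left to right, and choose a separating mark for each of the $r-1$ consecutive pairs. The extension of $\Sigma$ by such a mark is shattered by the union of the two corresponding sets, hence by $X$. These $r-1$ extensions are distinct from each other and from the previous ones, because their levels $h$ lie in different gaps between the $r$ intervals. Thus, the group contributes at least $r+r'$ to $\nu(X)$.

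Summing over the groups gives $\nu(X)\ge\sum_k\nu(X_k)$. Together with the induction hypothesis and \eqref{econc}, this proves \eqref{ecount}.\hfill$\Box$

\end{document}
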